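# Distributed Population Dynamics: Global Convergence on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a connected graph, the distributed replicator and Smith dynamics stabilize an interior Nash equilibrium of a strictly concave potential game, but only locally. We make this guarantee global under explicit inequalities that relate the spectrum of the graph to the conditioning of the game and to the spread of its equilibrium. The equilibrium may lie on the boundary, and the replicator result does not need a potential. For potentials with condition number at most κ ≥ 2 whose equilibrium shares differ by a factor of at most R, we prove that the least number of links making the Smith dynamics globally convergent on n strategies is of order n·min{n, κR²}. For the replicator dynamics with a uniform equilibrium, the critical condition number on d-regular Ramanujan graphs of large girth lies between d − 1 and d + 4.

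## I. INTRODUCTION

Population dynamics model large groups of agents that move toward better-paid strategies [1], [2]. Their trajectories preserve mass and nonnegativity, which makes them natural algorithms for resource allocation. In a well-mixed population, the replicator and Smith dynamics reach the Nash equilibrium of a smooth, strictly stable game from every interior state [3]. With $n$ strategies, however, a well-mixed population uses $n(n-1)/2$ links.

Building on [4], Barreiro-Gomez, Obando, and Quijano [5] restricted the interactions to the links of a graph. Their main stability result [5, Theorem 3] assumes a connected graph, a strictly concave potential, and an interior Nash equilibrium. It concludes that the equilibrium is asymptotically stable under the distributed replicator dynamics (DRD) and the distributed Smith dynamics (DSD). This conclusion is local. Far from equilibrium, strategies can die out and split the population into groups that no longer exchange mass.

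Later work has approached this obstacle in several ways. The analysis of DRD in [6] ties convergence to the connectivity of a state-dependent graph along the trajectory. For separable potentials, Mandal and Tallapragada [7] prove convergence to the set of states in which no agent gains by moving to a neighbor, and they give conditions for this set to be a singleton. Martinez-Piazuelo, Quijano, and Ocampo-Martinez [8] obtain stability for concave potential games with capacity constraints, under conditions on the connectivity level of the graph. To our knowledge, it was not known whether the unmodified dynamics converge globally on graphs of bounded degree for general, non-separable potentials of bounded condition number.

This paper answers that question, with the following contributions.

1. For strictly concave potentials, DSD converge from every initial state when the graph and the game satisfy a spectral inequality (Theorem 1). The rate is $O(1/t)$, and it is exponential if the potential is strongly concave and the equilibrium is interior.
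2. Under a second inequality, DRD converge from every interior state, also in strongly stable games that have no potential (Theorem 2). Both inequalities allow boundary equilibria.
3. For condition numbers at most $\kappa\ge2$ and equilibrium shares within a factor $R$, global convergence of DSD takes $\Theta(n\min\{n,\kappa R^2\})$ links (Theorem 3). Hence some assumption beyond connectivity is unavoidable, and ours yields the optimal order of links.

We also show that, for a strictly concave potential on any graph, every trajectory converges to a single rest point (Proposition 1).

Several ideas come from elsewhere. Expansion is known to remove spurious equilibria of coupled oscillators [9], [10]. Our Lyapunov functions are the classic ones [2], [3], and bounding a dissipation through an auxiliary flow is standard for Markov chains [11]. The lower bounds borrow the low-degree vertex of [12, Proposition 4.2] and the radial test vectors of [13]. The main new tool is Lemma 3, which approximates the displacement to equilibrium by a flow that never draws mass from an empty strategy.

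Section II fixes the notation, and Section III proves the transport estimate. Section IV contains the convergence theorems and their converses. Section V gives examples, Section VI discusses the scope of the results, and Section VII concludes.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. The product $\circ$, quotients of vectors, vector inequalities, and $[\cdot]_+=\max(\cdot,0)$ act entrywise.

### A. Graphs

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. Its links are the pairs with $a_{ij}>0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Fix any $D\ge\max_i\sum_ja_{ij}$, and define

$$P=I-\frac LD,\qquad Q=P-\frac{\mathbf 1\mathbf 1^\top}{n},\qquad \sigma=\|Q\|=\max_{k\ge2}\Big|1-\frac{\lambda_k}{D}\Big|.$$

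The matrix $P$ is symmetric and stochastic. The choice $D=\lambda_n$ is always admissible and gives $\sigma=1-\lambda_2/\lambda_n$. This is zero for the complete graph with unit weights.

Regular graphs are taken with unit weights and $D$ equal to the degree $d$. We call such a graph *Ramanujan* if $\sigma\le2\sqrt{d-1}/d$. Ramanujan graphs of arbitrarily large girth exist whenever $d-1$ is a prime congruent to 1 modulo 4 [14].

### B. Population Games

Let $\Delta=\{x\in\mathbb R^n_+:\mathbf 1^\top x=1\}$ and $T\Delta=\{z:\mathbf 1^\top z=0\}$, and let $\Pi$ be the orthogonal projection onto $T\Delta$. A game is a continuous map $F=(f_1,\dots,f_n):\Delta\to\mathbb R^n$. A state $x^*$ is a Nash equilibrium if $x_i^*>0$ implies $f_i(x^*)=\max_jf_j(x^*)$. The game is a full potential game if $F=\nabla V$. When $V$ is strictly concave on $\Delta$, its maximizer is the only Nash equilibrium.

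**Definition 1.** A $C^2$ potential has *condition number at most* $\kappa$ if, for some $\mu>0$,

$$\mu\|z\|^2\le-z^\top\nabla^2V(x)z\le\kappa\mu\|z\|^2\quad\text{for all }x\in\Delta,\ z\in T\Delta .$$

The class $\mathcal F(\kappa,R)$ consists of the games with such a potential whose equilibrium satisfies $\max_ix_i^*\le R\min_ix_i^*$.

**Definition 2.** Let $\gamma\in(0,1]$. A game is *$\gamma$-aligned* at a Nash equilibrium $x^*$ if, for every $x\in\Delta\setminus\{x^*\}$, the vectors $u=x-x^*$ and $g=\Pi(F(x^*)-F(x))$ satisfy $g\ne0$ and $u^\top g\ge\gamma\|u\|\|g\|$.

Two standard classes are aligned. First, suppose that $F$ is $\ell$-Lipschitz and strongly stable, that is, $(x-y)^\top(F(x)-F(y))\le-\mu\|x-y\|^2$ with $\mu>0$. Then $F$ is aligned with $\gamma=\mu/\ell$.

Second, a potential with condition number at most $\kappa$ gives alignment with

$$\gamma_\kappa=\frac{2\sqrt\kappa}{1+\kappa}\ \ge\ \frac1{\sqrt\kappa}.$$

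This is the Kantorovich inequality. Indeed, averaging the Hessian along the segment from $x^*$ to $x$ gives $g=Au$, where $A$ is symmetric on $T\Delta$ with spectrum in $[\mu,\kappa\mu]$. Since $(A-\mu I)(\kappa\mu I-A)\succeq0$,

$$(1+\kappa)\mu\,u^\top g\ge\|g\|^2+\kappa\mu^2\|u\|^2\ge2\sqrt\kappa\,\mu\|u\|\|g\|.$$

Progress toward equilibrium will be measured by $\Gamma(x)=(x^*-x)^\top F(x)$.

**Lemma 1.** *Let $F$ be $\gamma$-aligned at $x^*$, let $x\in\Delta\setminus\{x^*\}$, and let $u=x-x^*$. Then $\Gamma(x)>0$. Suppose that $v\in T\Delta$ satisfies $\|v-u\|\le\delta\|u\|$, and that $v_i\ge\alpha x_i$ whenever $x_i^*=0$. Then*

$$-v^\top F(x)\ge\min\{1-\delta/\gamma,\ \alpha\}\,\Gamma(x).$$

*Proof.* Put $\nu_i=\max_jf_j(x^*)-f_i(x^*)\ge0$, which vanishes when $x_i^*>0$. For $z\in T\Delta$ we have $-z^\top F(x)=z^\top g+z^\top\nu$. In particular, $\Gamma(x)=u^\top g+x^\top\nu>0$. Moreover,

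$$v^\top g\ge u^\top g-\delta\|u\|\|g\|\ge(1-\delta/\gamma)\,u^\top g,\qquad v^\top\nu\ge\alpha\,x^\top\nu .$$

Adding these inequalities proves the claim. $\square$

## III. DYNAMICS AND MASS TRANSPORT ON GRAPHS

### A. Distributed Population Dynamics

With link weights allowed, the two dynamics of [5] read

$$\text{DRD:}\qquad\dot x_i=x_i\sum_ja_{ij}x_j(f_i-f_j),$$

$$\text{DSD:}\qquad\dot x_i=\sum_ja_{ij}\big(x_j[f_i-f_j]_+-x_i[f_j-f_i]_+\big).$$

Both leave $\Delta$ invariant, and our statements concern every solution in $\Delta$. Both have the form

$$\dot x=\sum_{i,j}J_{ij}(e_j-e_i),\tag{1}$$

where $J_{ij}=a_{ij}x_ix_j[f_j-f_i]_+$ for DRD and $J_{ij}=a_{ij}x_i[f_j-f_i]_+$ for DSD. In a potential game, $\dot V=\sum_{i,j}J_{ij}(f_j-f_i)$ is therefore a sum of nonnegative terms. Under DSD,

$$\dot V=D\,S,\qquad S=\sum_{i,j}P_{ij}\,x_i[f_j-f_i]_+^2.\tag{2}$$

### B. Transport Along Links

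For $\pi,z\in\mathbb R^n$, define

$$B(\pi,z)=\pi\circ Pz-z\circ P\pi\in T\Delta .$$

This is the net outflow when each node $i$ sends $P_{ij}\pi_iz_j$ to each node $j$. The map $B$ is bilinear and antisymmetric, and

$$-B(\pi,z)^\top F=\sum_{i,j}P_{ij}\pi_iz_j(f_j-f_i).\tag{3}$$

**Lemma 2.** *If $z\ge0$, $z\ne0$, and $\omega=\pi\circ Pz$, then*

$$\Big\|B(\pi,z)-\omega+\frac{\mathbf 1^\top\omega}{\mathbf 1^\top z}\,z\Big\|\le\sigma\|z\|_\infty\|\pi\|.$$

*Proof.* Since $\mathbf 1^\top\omega=z^\top P\pi$, the vector on the left equals $-MP\pi$, where $M=\operatorname{diag}(z)-zz^\top/\mathbf 1^\top z$. We have $M\mathbf 1=0$, so $MP=MQ$. By the Cauchy–Schwarz inequality, $0\preceq M\preceq\operatorname{diag}(z)$. Hence $\|MQ\|\le\sigma\|z\|_\infty$. $\square$

For $x^*\in\Delta$ such that all entries of $Px^*$ are positive, define the *spread*

$$r=\frac{\max_ix_i^*}{\min_i(Px^*)_i}\ge1.\tag{4}$$

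It compares the largest share with the smallest neighborhood average, so it can be finite on the boundary of $\Delta$. For games in $\mathcal F(\kappa,R)$ we have $r\le R$.

**Lemma 3.** *Let $x^*$ be as in (4), let $m=\min_ix_i^*$, and let $x\in\Delta$ and $u=x-x^*$. There exist $v\in T\Delta$ and $c\ge0$ such that:*

*i) $\|v-u\|\le4\sigma r\|u\|$;*

*ii) $v_i\ge x_i/3$ whenever $x_i^*=0$;*

*iii) $-v^\top F\le c\sqrt S$ for every payoff vector $F$, with $S$ as in (2);*

*iv) $c\le3r/2$, and also $c\le3\|u\|\sqrt{r/m}$ if $m>0$.*

*Proof.* Write $w=Px^*$, $w_0=\min_iw_i$, and $b=\|x^*\|_\infty$. Then $r=b/w_0$ and $\|x^*\|\le\sqrt b$.

For $0\le\xi\le x$, let $v^\xi=B(\xi/w,x^*)$. Then $v_i^\xi=\xi_i$ whenever $x_i^*=0$, and Lemma 2 gives

$$\|v^\xi-\xi+(\mathbf 1^\top\xi)x^*\|\le\sigma r\|\xi\|.\tag{5}$$

Since $\sum_jP_{ij}(x_j^*)^2\le bw_i$, identity (3) and the Cauchy–Schwarz inequality give

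$$-(v^\xi)^\top F\le\Big(r\sum_{i:\,x_i>0}\frac{\xi_i^2}{x_i}\Big)^{1/2}\sqrt S.\tag{6}$$

*Case 1: $\|u\|\ge\sqrt b/3$.* Take $v=v^x$ and $c=\sqrt r$. Since $\|x\|\le\|u\|+\sqrt b\le4\|u\|$, inequality (5) gives *i)*. Statement *ii)* is immediate, and (6) gives *iii)*. Statement *iv)* follows from $r\ge1$ and $3\|u\|\ge\sqrt b\ge\sqrt m$.

*Case 2: $\|u\|<\sqrt b/3$.* Here we push the surplus away and fill the deficit from a truncated copy of $x$. Let

$$u^\pm=[\pm u]_+,\qquad s=\mathbf 1^\top u^+=\mathbf 1^\top u^-\le1,$$

$$h=[u-b\mathbf 1]_+,\qquad y=x-h,\qquad\tau=\mathbf 1^\top y.$$

Then $0\le h\le u^+\le x$, $0\le y\le x$, $\|y\|_\infty\le2b$, and $\|y-x^*\|\le\|u\|$. From $h\le u^+$ and $h_i\le u_i^2/(4b)$ we get

$$s+\tau\ge1,\qquad0\le1-\tau\le\frac{\|u\|^2}{4b}\le\frac1{36}.$$

Consequently $\|y\|\le\frac43\sqrt b$, and the vector $u'=y-\tau x^*\in T\Delta$ satisfies

$$\|u'\|\le\|u\|+(1-\tau)\sqrt b\le\tfrac{13}{12}\|u\|.$$

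Define

$$\xi=\frac{sh+\tau u^+}{s+\tau},\qquad\pi=\frac{u^-}{(s+\tau)w},\qquad v=v^\xi-B(\pi,y).$$

We have $0\le\xi\le u^+$ and $\mathbf 1^\top\xi=s/(s+\tau)$. Also $\|\pi\|\le\|u^-\|/w_0$, and $\|\pi\|_\infty\le r$ because $u^-\le x^*$.

To prove *i)*, note that $Py=\tau w+Qu'$. Thus $\pi\circ Py=\tau u^-/(s+\tau)+\zeta$, where $\zeta=\pi\circ Qu'$. This remainder satisfies $\|\zeta\|\le\frac{13}{12}\sigma r\|u\|$ and

$$\frac{|\mathbf 1^\top\zeta|}{\tau}\|y\|\le\frac{36}{35}\cdot\frac{\sqrt b}{3w_0}\cdot\frac{13}{12}\sigma\|u\|\cdot\frac43\sqrt b\le\frac12\sigma r\|u\|.$$

Apply (5) to $v^\xi$ and Lemma 2 to $B(\pi,y)$. The result is

$$v=\frac{sh+\tau u^+-sx^*-\tau u^-+sy}{s+\tau}-\zeta+\frac{\mathbf 1^\top\zeta}{\tau}\,y+\epsilon,$$

with $\|\epsilon\|\le\sigma r(\|u^+\|+2\|u^-\|)\le\sqrt5\,\sigma r\|u\|$. The first fraction equals $u$, because $h+y-x^*=u=u^+-u^-$. Since $\sqrt5+\frac{13}{12}+\frac12<4$, statement *i)* follows.

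If $x_i^*=0$, then $\pi_i=0$ and $u_i^+=x_i$. Hence $v_i=\xi_i+y_i(P\pi)_i\ge\tau x_i/(s+\tau)\ge x_i/3$, which is *ii)*.

Next, $-B(\pi,y)=B(y,\pi)$. By (3), the Cauchy–Schwarz inequality, and $y\le x$,

$$-B(y,\pi)^\top F\le\Big(\sum_{i,j}P_{ij}y_i\pi_j^2\Big)^{1/2}\sqrt S\le\frac{\sqrt{2b}\,\|u^-\|}{w_0}\sqrt S.$$

Together with (6), this proves *iii)* with

$$c=\Big(r\sum_{i:\,x_i>0}\frac{(u_i^+)^2}{x_i}\Big)^{1/2}+\frac{\sqrt{2b}\,\|u^-\|}{w_0}\le\sqrt r+\frac{\sqrt2}{3}r\le\frac32r.$$

Finally, let $m>0$. Then $w_0\ge m$, and $x_i\ge m$ whenever $u_i^+>0$. Therefore $c\le\sqrt{r/m}\,(\|u^+\|+\sqrt2\|u^-\|)\le3\|u\|\sqrt{r/m}$, which completes *iv)*. $\square$

## IV. CONVERGENCE AND STABILITY ANALYSIS

### A. Convergence of Trajectories

For a strictly concave potential and $y\in\Delta$, the function

$$W_y(x)=V(y)+F(y)^\top(x-y)-V(x)$$

is positive on $\Delta\setminus\{y\}$. By (1),

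$$\dot W_y=\sum_{i,j}J_{ij}\big(f_j(y)-f_i(y)\big)-\dot V.\tag{7}$$

**Proposition 1.** *In a full potential game with strictly concave potential, every solution of DRD or DSD converges to a single rest point.*

*Proof.* Let $y$ be an accumulation point of the solution, so that $V(x(t))$ increases to $V(y)$. For all small $\varepsilon>0$, the following holds when $\|x-y\|\le\varepsilon$: if $f_j(y)>f_i(y)$, then $f_j(y)-f_i(y)\le2(f_j(x)-f_i(x))$. In this ball the sum in (7) is at most $2\dot V$, so $\dot W_y\le\dot V$.

Choose $t_0$ such that $x(t_0)$ is inside the ball and $W_y(x(t_0))+V(y)-V(x(t_0))$ is smaller than the minimum of $W_y$ on $\{x\in\Delta:\|x-y\|=\varepsilon\}$. The solution cannot reach that set after $t_0$. Since $\varepsilon$ is arbitrarily small, $x(t)\to y$. The vector field is continuous, so $y$ is a rest point. $\square$

The limit need not be a Nash equilibrium. We now give conditions under which it is.

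### B. Global Stability

**Assumption 1.** *The game $F$ is $\gamma$-aligned at a Nash equilibrium $x^*\in\Delta$.*

**Theorem 1.** *Let $F$ be a full potential game with strictly concave potential $V$, and let Assumption 1 hold. Suppose that $Px^*$ has positive entries and that*

$$4\sigma r<\gamma.\tag{8}$$

*Then $x^*$ is globally asymptotically stable on $\Delta$ under DSD. With $\theta=\min\{1/3,\,1-4\sigma r/\gamma\}$ and $E(t)=V(x^*)-V(x(t))$,*

$$E(t)\le\frac{9r^2}{4\theta^2Dt}\qquad\text{for all }t>0.$$

*If, in addition, $V$ is $\mu$-strongly concave on $\Delta$ and $m=\min_ix_i^*>0$, then*

$$E(t)\le E(0)\exp\Big(-\frac{2\theta^2\mu mD}{9r}\,t\Big).$$

*Proof.* For $x\ne x^*$, take $v$ and $c$ from Lemma 3. Lemma 1 gives

$$\theta\,\Gamma(x)\le-v^\top F(x)\le c\sqrt S.$$

Concavity gives $\Gamma\ge E$. By (2) and $c\le3r/2$,

$$\dot E=-DS\le-\frac{4\theta^2D}{9r^2}E^2.\tag{9}$$

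Integration yields the first bound. The function $V(x^*)-V(x)$ is continuous, positive off $x^*$, and nonincreasing along solutions, so global asymptotic stability follows.

Under strong concavity, $\Gamma\ge E+\frac\mu2\|u\|^2$, and hence $\Gamma^2\ge2\mu E\|u\|^2$. Using $c^2\le9r\|u\|^2/m$, we obtain $\dot E\le-2\theta^2\mu mDE/(9r)$. $\square$

**Theorem 2.** *Let Assumption 1 hold, and suppose that*

$$\delta:=\|nPx^*-\mathbf 1\|_\infty+n\sigma\|x^*\|_\infty<\gamma.\tag{10}$$

*Then $x^*$ is asymptotically stable under DRD, and it attracts every solution whose initial support contains the support of $x^*$. If $F$ has a concave potential $V$, these solutions satisfy*

$$V(x^*)-V(x(t))\le\frac{n\,H(x(0))}{(1-\delta/\gamma)Dt},\qquad H(x)=\sum_{i:\,x_i^*>0}x_i^*\ln\frac{x_i^*}{x_i}.$$

*Proof.* DRD preserve supports, so $H$ stays finite along these solutions. Let $v=nB(x,x^*)$. By (3),

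$$\dot H=-\sum_{i,j}a_{ij}x_i^*x_j(f_i-f_j)=\frac Dn\,v^\top F(x).$$

Since $B(x^*,x^*)=0$ and $Pu=Qu$ for $u=x-x^*$,

$$v=u\circ(nPx^*)-nx^*\circ Qu.$$

Thus $\|v-u\|\le\delta\|u\|$. If $x_i^*=0$, then $v_i=n(Px^*)_ix_i\ge(1-\delta)x_i$. Because $\gamma\le1$, Lemma 1 gives

$$\dot H\le-\frac Dn\Big(1-\frac\delta\gamma\Big)\Gamma(x).\tag{11}$$

The function $H$ is nonnegative, vanishes only at $x^*$, and has compact sublevel sets. The function $\Gamma$ is continuous and positive off $x^*$. Lyapunov's theorem now gives stability and attraction.

For a concave potential, $V(x^*)-V(x(t))$ is nonincreasing and at most $\Gamma(x(t))$. Integrating (11) gives the rate. $\square$

**Remark 1.** *On the complete graph with unit weights and $D=n$, we have $\sigma=\delta=0$. Conditions (8) and (10) then hold for every aligned game, in agreement with the well-mixed theory [3].* $\diamond$

### C. Necessity of the Conditions

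We call $y$ a *trap* if it is a Lyapunov stable rest point that is not a Nash equilibrium. All solutions starting near a trap, including an open set of interior ones, stay away from equilibrium.

**Lemma 4.** *Let $x^*\in\operatorname{int}\Delta$, $y\in\Delta$, and $g\in\mathbb R^n$ satisfy*

$$(y-x^*)^\top g>\gamma_\kappa\|y-x^*\|\|g\|.\tag{12}$$

*Let $\mathcal C\subset\mathcal V$ be such that $y$ vanishes on $\mathcal C$, every node of $\mathcal C$ has a neighbor $j$ with $y_j>0$, and $g_i=g_j$ on every link with no endpoint in $\mathcal C$. Then there is a quadratic potential, with condition number at most $\kappa$ and equilibrium $x^*$, for which:*

*a) $y$ is a trap of DRD if $\sum_ja_{kj}y_j(g_k-g_j)\ge0$ for all $k\in\mathcal C$;*

*b) $y$ is a trap of DSD if $g_k\ge g_j$ on every link with $k\in\mathcal C$ and $j\notin\mathcal C$.*

*Proof.* Add a small positive constant to $g$ on $\mathcal C$. This preserves (12) and makes the inequalities in *a)* and *b)* strict.

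The cosine of the angle between $y-x^*$ and $g$ equals $\gamma_{\kappa'}$ for some $\kappa'\in[1,\kappa]$. The vector $(\sqrt{\kappa'},1,0,\dots,0)$ makes the same angle with its image under $\operatorname{diag}(1,\kappa',1,\dots,1)$. An orthogonal change of basis and a scaling therefore give a symmetric positive definite matrix $A$, of condition number $\kappa'$, with $A(y-x^*)=g$. Set $V(x)=-\frac12(x-x^*)^\top A(x-x^*)$. Then $F(x^*)=0$ and $F(y)=-g$.

Let $x_{\mathcal C}=\sum_{k\in\mathcal C}x_k$, and consider states near $y$. In case *a)*, the per capita growth rate of each $k\in\mathcal C$ is bounded above by a negative constant. In case *b)*, no mass enters $\mathcal C$, and each $k\in\mathcal C$ loses mass to an outside neighbor at a per capita rate bounded away from zero. In both cases $\dot x_{\mathcal C}\le-c_1x_{\mathcal C}$ with $c_1>0$, and $J_{ij}=O(x_{\mathcal C})$ on every link touching $\mathcal C$.

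On all other links $f_i(y)=f_j(y)$. Hence $y$ is a rest point, and (7) gives $\dot W_y\le c_2x_{\mathcal C}$ for some $c_2>0$. The function $W_y+(c_2/c_1)x_{\mathcal C}$ is positive definite at $y$ and nonincreasing near $y$. Thus $y$ is stable, and $y\ne x^*$ by (12). $\square$

**Theorem 3.** *Let $\kappa\ge2$ and $R\ge1$, and put $\Lambda=\min\{n,\kappa R^2\}$.*

*i) If some node has at most $\Lambda/54$ neighbors, then some game in $\mathcal F(\kappa,R)$ has a state that is a trap of both DSD and DRD.*

*ii) Consider the connected graphs on $n$ nodes on which DSD converge to the Nash equilibrium from every initial state, for every game in $\mathcal F(\kappa,R)$. The least number of links of such a graph lies between $n\Lambda/108$ and $256\,n\Lambda$. This holds both for arbitrary weights and for unit weights.*

*Proof.* *i)* Let node $o$ have $d\le\Lambda/54$ neighbors, which form the set $\mathcal C$. Let $\mathcal U$ contain the remaining $N=n-d-1$ nodes. With $\alpha=1/(n-1+R)$, set $x_o^*=R\alpha$ and $x_i^*=\alpha$ for $i\ne o$. Let $y$ be the uniform distribution on $\mathcal U$, and let $g=-e_o$. Then $(y-x^*)^\top g=R\alpha$. Using $(R+d)^2\le(R^2+d)(1+d)$,

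$$\|y-x^*\|^2=\alpha^2\Big(R^2+d+\frac{(R+d)^2}{N}\Big)\le\alpha^2(R^2+d)\frac nN.$$

Therefore (12) holds as soon as

$$\gamma_\kappa^2\Big(1+\frac d{R^2}\Big)<1-\frac{d+1}{n}.\tag{13}$$

Since $\gamma_\kappa^2\le8/9$ and $\gamma_\kappa^2<4/\kappa$, the left side is below $8/9+4/54=26/27$. The right side is at least $1-2d/n\ge26/27$.

Now move a small part of $y$ from $\mathcal U$ to $o$, keeping (12). All hypotheses of Lemma 4 hold, including those of *a)* and *b)*.

*ii)* The lower bound follows from *i)* by summing degrees. For the upper bound we apply [12, Theorem 1.1] to the complete graph. For every $\beta>1$, it provides a weighted graph on $n$ nodes with at most $\lceil\beta(n-1)\rceil\le\beta n$ links and

$$\frac{\lambda_n}{\lambda_2}\le\frac{\beta+1+2\sqrt\beta}{\beta+1-2\sqrt\beta}.$$

With $D=\lambda_n$, this gives $\sigma<4/\sqrt\beta$. Take $\beta=256\kappa R^2$. Every game in $\mathcal F(\kappa,R)$ then satisfies $4\sigma r<\kappa^{-1/2}\le\gamma_\kappa$, so Theorem 1 applies.

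If all positive weights are replaced by one, the value of $\dot V$ at each state is at least its former value divided by $\max a_{ij}$. Hence (9) persists with another positive constant. Finally, when $n<\kappa R^2$ we use the complete graph. $\square$

**Remark 2.** *Every non-complete graph has a node with $d\le n-2$, and then (13) holds with $R=1$ and $\kappa$ large. Only complete graphs can therefore make [5, Theorem 3] global for all strictly concave potentials.* $\diamond$

The next proposition shows that the spectral term of (10) is nearly sharp. It also shows that, for DRD, expansion cannot replace the first term of (10).

**Proposition 2.** *Let $\mathcal G$ be $d$-regular.*

*i) If $d\ge3$ and the girth of $\mathcal G$ is large enough in terms of $d$, then DRD have a trap for some game in $\mathcal F(d+4,1)$.*

*ii) If $d\ge4$, $n\ge2d+2$, and $\mathcal G$ has no triangles, then DRD have a trap for some game in $\mathcal F(256,2)$.*

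*Proof.* *i)* Put $q=d-1$, and fix a node $o$ and an integer $T\ge1$. If the girth exceeds $4T+3$, the ball of radius $2T+1$ around $o$ induces a tree. Let $z_i=q^{-l}$ at distance $2l$ from $o$, for $0\le l\le T$, and let $z_i=0$ elsewhere. Let $\mathcal C$ consist of the nodes at odd distance at most $2T+1$. Set $x^*=\mathbf 1/n$ and $y=z/\mathbf 1^\top z$.

Define $g=z$ off $\mathcal C$. At distance $2l+1$ with $l<T$, put $g_k=q^{-l}d/(2q)$. At distance $2T+1$, put $g_k=q^{-T}$. Each $g_k$ with $k\in\mathcal C$ is the $y$-weighted average of $g$ over the neighbors of $k$, so the condition in Lemma 4 *a)* holds with equality. Links avoiding $\mathcal C$ lie outside the ball, where $g=0$.

Counting nodes by distance gives

$$z^\top g=\|z\|^2=1+\frac{Td}{q},\qquad\|g\|^2=\|z\|^2+\frac{Td^3}{4q^2}+d.$$

As $T\to\infty$,

$$\frac{\|z\|^2\|g\|^2}{(z^\top g)^2}\to1+\frac{d^2}{4q}=\frac{d+5+1/q}{4}<\frac{d+6}{4}<\gamma_{d+4}^{-2}.$$

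Fix $T$ with $z^\top g>\gamma_{d+4}\|z\|\|g\|$. The vector $y-x^*$ is a positive multiple of $\Pi z$. Moreover, $\|\Pi z\|\le\|z\|$ and $(\Pi z)^\top g=z^\top g-(\mathbf 1^\top z)(\mathbf 1^\top g)/n$. Large girth forces large $n$, so (12) holds and Lemma 4 applies.

*ii)* Fix a node $o$, and define $\mathcal C$, $\mathcal U$, and $N\ge d+1$ as in the proof of Theorem 3. Let $\beta=\big(\frac{d+1}2-\sqrt d\big)/N\in[0,\frac12]$, and choose the following values.

| | on $o$ | on $\mathcal C$ | on $\mathcal U$ |
|---|---|---|---|
| $x^*$ | $1/2$ | $1/2$ | $1-\beta$ |
| $y$ | $\sqrt d$ | $0$ | $1$ |
| $g$ | $1$ | $\sqrt d/(\sqrt d+d-1)$ | $0$ |

The vectors $x^*$ and $y$ have the same total mass, and normalizing them changes no angle or ratio. Every $k\in\mathcal C$ has $d-1$ neighbors in $\mathcal U$, so the condition in Lemma 4 *a)* holds with equality. Since $g_k<1/\sqrt d$ on $\mathcal C$ and $N\beta^2\le(d+1)/4$, before normalization we have

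$$\|g\|^2<2,\qquad\|y-x^*\|^2<2d,\qquad(y-x^*)^\top g>\frac{\sqrt d-1}{2}\ge\frac{\sqrt d}{4}.$$

The cosine thus exceeds $1/8>\gamma_{256}$, and Lemma 4 applies. $\square$

## V. ILLUSTRATIVE EXAMPLES

### A. A Trap With Three Strategies

Take the path $1-2-3$ with unit weights, and let $V(x)=-\frac12\|x-x^*\|^2$ with $x^*=(0.9,\,0.01,\,0.09)$. All hypotheses of [5, Theorem 3] hold. At $y=(0.8,\,0,\,0.2)$, the per capita growth rate of strategy 2 under DRD is

$$0.8\,(0.01-0.1)+0.2\,(0.01+0.11)=-0.048.$$

The stability argument of Lemma 4, with $\mathcal C=\{2\}$, shows that $y$ is a trap. The interior of $\Delta$ is invariant, but it is not contained in the basin of $x^*$.

### B. Distributed Optimization on Ramanujan Graphs

Let $\mathcal G$ be a $d$-regular Ramanujan graph with $d\ge144\kappa R^2$. Since $\sigma<2/\sqrt d$, Theorem 1 applies to every game in $\mathcal F(\kappa,R)$ with $\theta=1/3$. From any initial state, DSD satisfy

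$$V(x^*)-V(x(t))\le\frac{81R^2}{4dt}.$$

Neither the required degree nor this bound depends on $n$.

Now consider DRD on a Ramanujan graph of any degree $d\ge3$, with a uniform equilibrium. Condition (10) reduces to $\sigma<\gamma_\kappa$, and the Ramanujan bound reads $\sigma\le\gamma_{d-1}$. All interior solutions therefore converge to equilibrium when $\kappa<d-1$. For large girth, Proposition 2 gives a trap at $\kappa=d+4$.

### C. Games on Random Graphs

A random graph, drawn independently of the game, meets both of our conditions even when many equilibrium shares vanish.

**Corollary 1.** *Let Assumption 1 hold, with $\|x^*\|_\infty\le K/n$. Include each link independently with probability $p$ and unit weight. If $np\ge2400K^2\gamma^{-2}\ln n$, then with probability at least $1-4/n$ the graph is connected and satisfies both (8) and (10) for a suitable $D$.*

*Proof.* We use the following form of the matrix Chernoff bound [15, Theorem 1.1]. Suppose that independent positive semidefinite $k\times k$ matrices have norm at most $\rho$ and expected sum $\bar\lambda I$. For $0<\eta\le1$, all eigenvalues of their sum lie in $[(1-\eta)\bar\lambda,(1+\eta)\bar\lambda]$, except with probability at most $2k\exp(-\eta^2\bar\lambda/(3\rho))$.

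Note that $K\ge1$, and put $\eta=\gamma/(14K)$. Apply the bound to $L$ on $T\Delta$, with $\rho=2$ and $\bar\lambda=np$. Apply it also to each scalar $Y_i=px_i^*+\sum_ja_{ij}x_j^*$, with $\rho=K/n$, $\bar\lambda=p$, and relative deviation $K\eta$. Except with probability at most $4n\exp(-\eta^2np/6)\le4/n$,

$$|\lambda_l-np|\le\eta np\quad(l\ge2),\qquad|Y_i-p|\le K\eta p\quad(i\in\mathcal V).$$

On this event the graph is connected, $D=(1+\eta)np$ is admissible, and $\sigma\le2\eta$. Furthermore,

$$n(Px^*)_i=nQ_{ii}x_i^*+\frac{\eta\,x_i^*}{1+\eta}+\frac{Y_i}{(1+\eta)p}.$$

Hence $\|nPx^*-\mathbf 1\|_\infty\le2K\eta+\eta+(K+1)\eta\le5K\eta$. It follows that $\delta\le7K\eta=\gamma/2$. It also follows that $r\le14K/9$, so $4\sigma r\le8\gamma/9$. $\square$

## VI. DISCUSSION

Connectivity is enough for local stability of an interior equilibrium, whereas global convergence depends on how the graph compares with the conditioning of the game. For fixed $\kappa$ and $R$, a linear number of links already makes DSD globally convergent. No auxiliary variable, barrier, or change of protocol is needed.

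The two dynamics share the same local theorem in [5], but their global behavior differs. On a large triangle-free Ramanujan graph of sufficiently high degree, DSD solve every game in $\mathcal F(256,2)$, while DRD can be trapped. Under DSD, an empty strategy gains mass as soon as it outperforms one occupied neighbor. Under DRD, a rare strategy must outperform a weighted average of its neighbors.

Our results have three limits. Conditions (8) and (10) are sufficient, and we do not claim that they are necessary for an individual graph and game. Theorem 1 requires a potential. The constants in Theorem 3 and Corollary 1 have not been optimized.

## VII. CONCLUSIONS

Under explicit spectral conditions on aligned games, we have turned the local stability theorem of [5] into global convergence and admitted boundary equilibria. We have obtained rates for concave potentials, and for the replicator dynamics we have proved convergence without a potential. For the Smith dynamics on $\mathcal F(\kappa,R)$ with $\kappa\ge2$, matching bounds show that global convergence takes $\Theta(n\min\{n,\kappa R^2\})$ links.
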